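# PRIORS, WEIGHTS, AND A SHARP THRESHOLD FOR THE EXISTENCE OF MAXIMUM ENTROPY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a torus of dimension $m\ge 3$, the Burg entropy need not attain its optimum under finitely many moment constraints. The usual remedy is to change the entropy. We show that it can be kept if the linear term of the objective (the prior) and the reference measure (the weight) are chosen together, and we determine how regular they can be. Call such a pair universal if every strictly feasible problem with smooth constraints, including the total mass, has a solution. For $1\le\alpha,p\le2$, there is a universal pair with a prior of Hölder class $\alpha$ and a weight in $L_p$ if and only if $(2/\alpha-1)(2/p-1)\ge 1-2/m$. Outside this range every pair fails on a non-null set of data, even for Fourier coefficients of order at most one. The inequality is a special case of an integral test, valid for Legendre entropies on the half-line with at most linear growth and a continuous positive second derivative. We also give a test for nonperiodic Lipschitz constraints, and an explicit universal pair.

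**Key words.** Burg entropy, existence, moment problem, partially finite program, prior estimate, spectral estimation, Baire category

**AMS subject classifications.** primary 90C25, 49J45; secondary 42A70, 94A17

**1. Introduction: Changing the prior and the weight.** A density known only through finitely many moments is often estimated by minimizing an entropy. Borwein and Lewis [3] study this procedure as the convex program

$$(P)\qquad \inf\left\{\int_S[\phi(x)+z_0x]\,d\rho\ \Big|\ \int_S a_ix\,d\rho=b_i\ \ (i=1,\dots,n),\ \ x\in L_1(S,\rho)\right\}.$$

We always take $a_1\equiv1$, and we call $z_0$ the *prior* and $\rho$ the *weight*. The main example is the Burg entropy $\phi(u)=-\log u$. If $z_0>0$, the objective is then, up to a constant, the Itakura–Saito distance from $x$ to $1/z_0$, integrated against $\rho$. If $d\rho=w\,ds$, the density being estimated is $wx$, and Lagrange multipliers suggest the formula

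$$(1.1)\qquad \frac{w(s)}{z_0(s)-\lambda^Ta(s)}.$$

Both the numerator and the denominator are used in spectral estimation to carry prior information [7].

There may be no $\lambda$ for which (1.1) has the required moments. Take $z_0=0$, Lebesgue measure on the torus $\mathbb T^m$, and trigonometric constraints. Strictly feasible Burg problems are then solvable for $m\le2$ [13], [10], but not always for $m=3$ [11]. In [3] the missing mass is identified as a singular measure, and solvability for all data is characterized by an Integrability Condition.

Write $\psi(t)=(\phi')^{-1}(q-t)$, where $q=\phi'(+\infty)$ is finite. Theorem 4.12 of [3] verifies the Integrability Condition on $\mathbb T^m$ when the prior and the constraints have Lipschitz gradients, $\rho$ dominates a positive multiple of Lebesgue measure, and

$$(1.2)\qquad \liminf_{t\downarrow0}\ t^{m/2}\psi(t)>0.$$

For the Burg entropy $\psi(t)=1/t$, so (1.2) means $m\le2$.

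Later work has gone in two directions. One accepts generalized or singular solutions, as in [4] for general integrands and in [8], [12] for polynomial weights. The other secures a density by choosing the entropy according to the dimension [14], [15]. We know of no result that lowers the exponent $m/2$ in (1.2) by a choice of prior and weight, or that limits what such a choice can achieve.

We settle both questions for the entropies described in § 2. Call a pair $(z_0,\rho)$ *universal* if $(P)$ has a solution for all constraints with Lipschitz gradients and all strictly feasible data. Suppose the prior is required to have Hölder smoothness $\alpha$ and the weight to lie in $L_p$, where $1\le\alpha,p\le2$. Then the exponent $m/2$ must be replaced by

$$\frac m2\left[1-\Big(\frac2\alpha-1\Big)\Big(\frac2p-1\Big)\right],$$

and an integral test with this exponent is necessary and sufficient for a universal pair to exist (Corollary 4.4). For the Burg entropy the test reads

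$$(1.3)\qquad \Big(\frac2\alpha-1\Big)\Big(\frac2p-1\Big)\ \ge\ 1-\frac2m .$$

Thus the Burg method can be repaired in every dimension, by one arbitrarily small perturbation of $(z_0,w)$ in $C^1\times L_{m/(m-1)}$ that depends on neither the constraints nor the data. For $m\ge3$ both ingredients must be perturbed. No continuous prior works with Lebesgue measure, and no measure works with a smooth prior. Smoothness of $z_0$, which is a hypothesis in [3], becomes an obstruction.

Section 2 collects what we need from [3]. Section 3 proves nonexistence by averaging over the multipliers. Its main estimate uses a device of Klartag [9], the change of variables given by the gradient of a logarithmic Laplace transform.

Section 4 constructs universal pairs. The prior confines all possible point masses to a thin set, and the weight has infinite potential on that set. Functions that can be touched smoothly from below only on a thin set appear in [2], and measures with infinite potential on a prescribed thin set go back to Evans [5]. Our contribution is to match the two constructions and to prove that the match is optimal. Section 5 treats Lipschitz constraints and gives examples. We make no claim about the statistical merits of the resulting estimates.

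**2. Preliminaries.** Throughout, $\phi$ is closed and convex, equals $+\infty$ on $(-\infty,0)$, and has a continuous, strictly positive second derivative on $(0,\infty)$. We assume that $\phi'(0+)=-\infty$ and $q:=\phi'(+\infty)<+\infty$. (If $q=+\infty$, the Integrability Condition holds trivially.) The function

$$\psi(t):=(\phi')^{-1}(q-t)=(\phi^*)'(q-t),\qquad t>0,$$

is positive and continuously differentiable, with $\psi'<0$. We put $\psi(0):=\psi(0+)=+\infty$.

The space $S$ is $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, except in Theorem 5.1, where it is a compact subset of $\mathbb R^m$. A *pair* consists of a continuous function $z_0$ and a finite nonnegative Borel measure $\rho$ with full support. The vector $a=(a_1,\dots,a_n)$ is continuous, with $a_1\equiv1$. We write $|A|$ for the Lebesgue measure of $A$, $p'$ for the exponent conjugate to $p$, and $C$ for constants that may change from line to line. Our letters $\alpha,\beta,p$ do not have the meanings they have in [3].

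We call $b$ *admissible* if $b=\int a\hat x\,d\rho$ for some $\hat x\in L_1(S,\rho)$ that is strictly positive almost everywhere. This is the Primal Constraint Qualification of [3]. By [3, Lemma 3.3], the admissible vectors form the relative interior of the cone $\{\int ax\,d\rho\mid 0\le x\in L_1(S,\rho)\}$. The closure of this cone is the closed convex cone generated by $a(S)$, so admissibility does not depend on the pair.

For a continuous function $f$ on $S$, define

$$(2.1)\qquad J(f,\rho):=\int_S\psi\big(f-\min_S f\big)\,d\rho\ \in(0,+\infty].$$

The following lemma restates the results of [3] that we use.

LEMMA 2.2. (i) *Suppose $J(z_0-\lambda^Ta,\rho)=+\infty$ for every $\lambda\in\mathbb R^n$. Then for each admissible $b$, $(P)$ has a unique optimal solution. It has the form $\psi(z_0-\lambda^Ta)$ with $z_0-\lambda^Ta>0$ on $S$.*

(ii) *Suppose $h=z_0-\lambda^Ta$ is nonnegative, $h(s_0)=0$, and $\psi(h)\in L_1(S,\rho)$. Then for every $\tau>0$ the vector*

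$$b=\int_S a\,\psi(h)\,d\rho+\tau a(s_0)$$

*is admissible, and $(P)$ has no optimal solution for this $b$.*

*Proof.* Since $a_1\equiv1$, the Dual Constraint Qualification of [3] holds, and $q$ can be absorbed into $\lambda_1$. The Integrability Condition then says that if $h=z_0-\lambda^Ta$ is positive almost everywhere and $\psi(h)$ is integrable, then $h$ is positive everywhere. As $\rho$ has full support, the hypothesis of (i) implies this condition, and [3, Thm. 4.1] gives (i).

In (ii), $b$ is the sum of a relative interior point of the cone above and a point of its closure, so it is admissible. The function $\psi(h)$, the singular measure $\tau\delta_{s_0}$, and the multiplier satisfy the optimality conditions of [3, Thm. 3.5(ii)]. Hence the multiplier is dual optimal, and by [3, Thm. 4.1(ii)] only $\psi(h)$ could solve $(P)$. But $\psi(h)$ violates the first constraint. □

For $0<\alpha\le1$, let $\operatorname{Lip}(\alpha)$ be the space of functions that are Hölder continuous with exponent $\alpha$. For $1<\alpha\le2$, it is the space of functions whose gradient is Hölder continuous with exponent $\alpha-1$. The norm $\|f\|_{(\alpha)}$ is $\max|f|$ plus the relevant Hölder constant. If $s_0$ minimizes $f$ on the torus, then

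$$(2.3)\qquad f(s)-f(s_0)\le\|f\|_{(\alpha)}\,|s-s_0|^\alpha .$$

For $1\le\alpha\le2$, let $X_\alpha$ be the closure of $C^\infty(\mathbb T^m)$ in $\operatorname{Lip}(\alpha)$. Thus $X_1=C^1$ and $X_2=C^2$. Let $W_p:=\{w\in L_p(S,ds)\mid w\ge1\}$. Both are complete metric spaces.

DEFINITION 2.4. A pair is *$\kappa$-universal* if $(P)$ has an optimal solution for every $n$, all $a_2,\dots,a_n\in\operatorname{Lip}(\kappa)$, and every admissible $b$. *Universal* means $2$-universal.

By Lemma 2.2, a pair is $\kappa$-universal exactly when $J(z_0+f,\rho)=+\infty$ for every $f\in\operatorname{Lip}(\kappa)$.

For $1\le\alpha,p\le2$, put

$$(2.5)\qquad \theta:=m\Big(\frac1\alpha+\frac1p-\frac2{\alpha p}\Big),\qquad \sigma:=\begin{cases}p'&\text{if }\alpha<2\text{ and }1<p<2,\\ 1&\text{otherwise.}\end{cases}$$

The number $\theta$ is the exponent displayed in § 1.

GROWTH CONDITION AT $(\alpha,p)$. $\displaystyle\int_0^1\big(t^\theta\psi(t)\big)^\sigma\,\frac{dt}t=+\infty.$

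Let $(t_j)$ be any positive geometric sequence tending to zero. Since $\psi$ is monotone, the Growth Condition is equivalent to

$$(2.6)\qquad \sum_j\big(t_j^\theta\,\psi(t_j)\big)^\sigma=+\infty .$$

**3. Nonexistence.** To apply Lemma 2.2(ii) we need a multiplier for which $\psi(h)$ is integrable. For an irregular pair there is no obvious candidate, so we show that almost every multiplier will do. This requires an estimate of how many linear perturbations can make a given point nearly optimal. The first estimate needs no smoothness.

LEMMA 3.1. *Let $Y$ and $B$ be balls in $\mathbb R^m$, and let $u$ and $v$ be continuous on their respective closures. Suppose*

$$h(y,\xi):=u(y)+v(\xi)-y^T\xi\ \ge0\quad\text{on }Y\times B .$$

*For $t>0$ put $V_t(y):=|\{\xi\in B\mid h(y,\xi)\le t\}|$. Then*

$$\int_YV_t(y)^2\,dy\le C\,|B|\,t^m,$$

*where $C$ depends only on $m$.*

*Proof.* For $y\in\mathbb R^m$ define

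$$\Lambda(y):=t\log\int_Be^{(y^T\xi-v(\xi))/t}\,d\xi .$$

Let $\pi_y$ be the probability density on $B$ proportional to the integrand, and let $\Sigma(y)$ be its covariance matrix. Then $\nabla\Lambda(y)$ is the mean of $\pi_y$, and $\nabla^2\Lambda(y)=\Sigma(y)/t$ is positive definite. So $\nabla\Lambda$ maps $\mathbb R^m$ injectively into $B$, and a change of variables gives

$$\int_{\mathbb R^m}\det\Sigma(y)\,dy\le t^m|B| .$$

For $y\in Y$ we have $\pi_y=e^{-h(y,\cdot)/t}/Z$, where

$$Z=\int_Be^{-h(y,\xi)/t}\,d\xi\ge V_t(y)/e .$$

Since $h\ge0$, we have $\pi_y\le1/Z$. By Markov's inequality, the ellipsoid

$$\{\xi\mid(\xi-\nabla\Lambda(y))^T\Sigma(y)^{-1}(\xi-\nabla\Lambda(y))\le2m\}$$

has probability at least $1/2$. Its volume is $C(\det\Sigma(y))^{1/2}$, so $V_t(y)\le eZ\le C(\det\Sigma(y))^{1/2}$. Squaring and integrating completes the proof. □

Smoothness of $u$ gives a uniform bound on $V_t$ as well. We now combine the two bounds. The last step of the proof is an instance of real interpolation [1], which we carry out directly.

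LEMMA 3.2. *In the setting of Lemma 3.1, suppose the Growth Condition fails at $(\alpha,p)$. If $\alpha>1$, suppose also that $u\in\operatorname{Lip}(\alpha)$ on a larger ball $Y'$ concentric with $Y$, and that $h\ge0$ on $Y'\times B$. Then*

$$F(y):=\int_B\psi(h(y,\xi))\,d\xi$$

*belongs to $L_{p'}(Y)$. If $p=1$, then $\sup_YF<+\infty$.*

*Proof.* In this proof $\|\cdot\|_\infty$ is the supremum over all of $Y$. We first claim that

$$\|V_t\|_\infty\le Ct^{m(1-1/\alpha)}\quad\text{for }0<t\le1 .$$

Since $V_t\le|B|$, we may assume that $\alpha>1$ and that $t$ is small. Suppose $h(y,\xi)\le t$, and move from $y$ a distance $t^{1/\alpha}$ in the direction of $\xi-\nabla u(y)$. As $h$ stays nonnegative,

$$0\le t-t^{1/\alpha}|\xi-\nabla u(y)|+Ct .$$

Thus $\xi$ lies within $Ct^{1-1/\alpha}$ of $\nabla u(y)$, which proves the claim.

Put $\delta:=m(2/\alpha-1)$. For $2\le R\le\infty$, the claim and Lemma 3.1 give

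$$\|V_t\|_R\le\|V_t\|_\infty^{1-2/R}\|V_t\|_2^{2/R}\le Ct^{m(1-1/\alpha)+\delta/R}=Ct^{\theta+\delta(1/R-1/p')}.$$

For $j\ge0$ set $F_j:=\psi(2^{-j-1})V_{2^{-j}}$ and $d_j:=2^{-j\theta}\psi(2^{-j-1})$. Then $F\le\psi(1)|B|+\sum_jF_j$ at every point, and

$$(3.3)\qquad \|F_j\|_R\le C\,d_j\,2^{j\delta(1/p'-1/R)} .$$

The sequence $(d_j)$ belongs to $\ell_\sigma$, because (2.6) fails. If $\sigma=1$, the result follows by summing (3.3) with $R=p'$.

Otherwise $\sigma=p'\in(2,\infty)$ and $\delta>0$. Put

$$R:=2(\sigma-1)>\sigma,\qquad \varepsilon:=\delta(1/\sigma-1/R)>0,\qquad G_j:=F_0+\dots+F_j .$$

By (3.3),

$$\|G_j\|_R\le C\,2^{j\varepsilon}D_j,\qquad\text{where } D_j:=\sum_{i\le j}2^{-\varepsilon(j-i)}d_i,$$

and $(D_j)\in\ell_\sigma$ by Young's convolution inequality. Since $\varepsilon(\sigma-1)=\delta(1/2-1/\sigma)$, (3.3) also gives $\|F_j\|_2\le Cd_j2^{-j\varepsilon(\sigma-1)}$. Finally, $G_j^\sigma-G_{j-1}^\sigma\le\sigma F_jG_j^{\sigma-1}$, where $G_{-1}:=0$. The Cauchy–Schwarz inequality now yields

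$$\int_YG_k^\sigma\,dy\le\sigma\sum_{j\le k}\|F_j\|_2\,\|G_j\|_R^{\sigma-1}\le C\sum_{j}d_jD_j^{\sigma-1}.$$

The last sum is finite by Hölder's inequality. Let $k\to\infty$. □

The next theorem applies in particular to the $2m+1$ constraint functions $1,\cos2\pi s_i,\sin2\pi s_i$.

THEOREM 3.4. *Let $1\le\alpha,p\le2$, and suppose the Growth Condition fails at $(\alpha,p)$. Let $(z_0,\rho)$ be a pair on $\mathbb T^m$. If $\alpha>1$, assume $z_0\in\operatorname{Lip}(\alpha)$. If $p>1$, assume $\rho$ has a density in $L_p$. Let $a_1\equiv1,a_2,\dots,a_n$ be linearly independent trigonometric polynomials whose gradients span $\mathbb R^m$ at every point. Then the set of admissible $b$ for which $(P)$ has no optimal solution is not Lebesgue null in $\mathbb R^n$.*

*Proof.* For $\eta=(\lambda_2,\dots,\lambda_n)\in\mathbb R^{n-1}$, choose $\lambda_1$ so that $h_\eta:=z_0-\lambda^Ta$ has minimum zero. Then $\lambda_1$ is continuous in $\eta$. Call $\eta$ *good* if $\psi(h_\eta)\in L_1(S,\rho)$. We first show that almost every $\eta$ is good.

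Near any point of $S$, some $m$ of the functions $a_2,\dots,a_n$ form a smooth coordinate system $y$. Choose concentric balls $Y\subset Y'$ about the image of that point, with $Y'$ strictly larger and its closure inside the chart. Let $U\subset S$ be the open set corresponding to $Y$. Write $\eta=(\xi,\xi')$, where $\xi$ consists of the multipliers of the chosen $m$ functions, and fix $\xi'$.

In the chart, $h_\eta$ has the form $u(y)+v(\xi)-y^T\xi$, and the hypotheses of Lemma 3.2 hold for every ball $B$. If $p>1$, the measure $\rho$ has an $L_p$ density in the coordinates $y$. If $p=1$, the function $F$ is bounded. In either case,

$$\int_B\int_U\psi(h_\eta)\,d\rho\,d\xi=\int_UF(y(s))\,d\rho<+\infty .$$

By Fubini's theorem, $\int_U\psi(h_\eta)\,d\rho$ is finite for almost every $\eta$. Finitely many sets $U$ cover $S$, so almost every $\eta$ is good.

For each good $\eta$, choose a zero $s_\eta$ of $h_\eta$. By Lemma 2.2(ii), the ray

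$$\Gamma_\eta:=\left\{\int_Sa\,\psi(h_\eta)\,d\rho+\tau a(s_\eta)\ \Big|\ \tau>0\right\}$$

consists of admissible vectors for which $(P)$ has no solution. It remains to show that these rays do not all lie in a null set.

For good $\eta$, the function $h_\eta$ is not identically zero. By continuity there are a ball $\Omega\subset\mathbb R^{n-1}$, a nonempty open set $O\subset S$, and a compact subinterval of $(0,\infty)$ that contains $h_\eta(O)$ for every $\eta\in\Omega$. On that interval $\psi'\le-c$ for some $c>0$.

Take good $\eta,\tilde\eta\in\Omega$, and points $b\in\Gamma_\eta$, $\tilde b\in\Gamma_{\tilde\eta}$ with parameters $\tau,\tilde\tau$. Write $h,\tilde h$ and $\lambda,\tilde\lambda$ for the corresponding functions and multipliers. Since $(\lambda-\tilde\lambda)^Ta=\tilde h-h$,

$$\begin{aligned}(\lambda-\tilde\lambda)^T(b-\tilde b)&=\int_S(\tilde h-h)\big(\psi(h)-\psi(\tilde h)\big)\,d\rho+\tau\tilde h(s_\eta)+\tilde\tau h(s_{\tilde\eta})\\ &\ge c\int_O\big((\lambda-\tilde\lambda)^Ta\big)^2\,d\rho\ \ge\ c'|\lambda-\tilde\lambda|^2 .\end{aligned}$$

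Here $c'>0$, because $\rho$ has full support and the $a_i$ remain linearly independent on $O$. Hence $|\eta-\tilde\eta|\le|b-\tilde b|/c'$.

Let $\Gamma$ be the union of the rays $\Gamma_\eta$ over good $\eta\in\Omega$. We have shown that $b\mapsto\eta$ is well defined and Lipschitz on $\Gamma$. Extend it to a Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^{n-1}$. If $\Gamma$ were null, the coarea formula [6, § 3.4] would show that $\Gamma\cap\Phi^{-1}(\eta)$ has length zero for almost every $\eta$. But this set contains a ray for almost every $\eta\in\Omega$. □

**4. Universal pairs.** We now prove the converse. By (2.3), a prior in $\operatorname{Lip}(\alpha)$ keeps $z_0+f$ within $t$ of its minimum on a ball of radius about $t^{1/\alpha}$. For $\alpha<2$ this is smaller than the radius $t^{1/2}$ that a smooth prior guarantees. In return, the centre of the ball can be forced into a set of dimension $m(\alpha-1)$, near which the weight can be concentrated.

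Fix $1\le\alpha<2$, and put $\beta:=\alpha-1$. If $\beta>0$, let $r:=2^{-1/\beta}<1/2$ and $E_0:=[0,1]$. Obtain $E_{j+1}$ by keeping the two end intervals of length $r^{j+1}$ from each interval of $E_j$. If $\beta=0$, let $r:=1/2$ and $E_j:=[0,r^j]$. In both cases $E_j$ consists of $r^{-j\beta}$ closed intervals of length $r^j$. Put $E:=\bigcap_jE_j$.

LEMMA 4.1. *Let $\alpha<\kappa\le2$. There are a function $g\in\operatorname{Lip}(\alpha)$ on $\mathbb R$, of period one, and a constant $c_0>0$ with the following property. If $f:\mathbb R\to\mathbb R$ is differentiable and $|f'(u)-f'(v)|\le c_0|u-v|^{\kappa-1}$ for all $u,v$, then every global minimizer of $g+f$ lies in $E+\mathbb Z$.*

*Proof.* Let $\nu$ be the probability measure on $E$ that gives equal mass to the intervals of each $E_j$. Call the components of $\mathbb T\setminus E$ *gaps*. If $\beta=0$ there is one gap. If $\beta>0$ there are $2^j$ gaps of length $(1-2r)r^j$ for each $j\ge0$, and $2r^{\kappa-1}<1$. In both cases $\sum_I|I|^{\kappa-1}$, taken over the gaps, is finite. So for some $c>0$ there is a probability measure $\mu$, carried by the gaps, with density $c|I|^{\kappa-2}$ on each gap $I$.

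Let $g$ be a periodic solution of $g''=\nu-\mu$. If $\beta=0$, then $g$ is Lipschitz. Suppose $\beta>0$, and consider an arc of length $\ell\in(r^{j+1},r^j]$. It meets at most three intervals of $E_j$, each with $\nu$-mass $r^{j\beta}$ and $\mu$-mass $r^{j(\kappa-1)}\le r^{j\beta}$. Outside $E_j$ the density of $\mu$ is at most $Cr^{j(\kappa-2)}$. The arc therefore has $(\nu+\mu)$-mass at most $C\ell^\beta$, and so $g\in\operatorname{Lip}(\alpha)$.

Take $c_0:=c/9$. Suppose a minimizer $u$ of $g+f$ lies in a translate $I$ of a gap, so that $(g+f)'(u)=0$. Let $v$ be an endpoint of $I$ with $|v-u|\ge|I|/2$. Then

$$(g+f)(v)-(g+f)(u)\le-\frac c2|I|^{\kappa-2}|v-u|^2+c_0|v-u|^\kappa\le\Big(c_0-\frac c8\Big)|I|^\kappa<0,$$

which is a contradiction. □

LEMMA 4.2. *Let $1\le\alpha,p<2$, and suppose the Growth Condition holds at $(\alpha,p)$. For every $M>0$ there is a nonnegative $\omega\in L_p([0,1]^m)$, of arbitrarily small norm, such that*

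$$\int_{[0,1]^m}\psi\big(M|y-y_0|^\alpha\big)\,\omega(y)\,dy=+\infty\qquad\text{for every }y_0\in E^m .$$

*Proof.* The set $E_j^m$ consists of $N_j:=r^{-jm\beta}$ cubes of side $r^j$. The sets $A_k:=E_k^m\setminus E_{k+1}^m$ are disjoint, and $|A_k|$ is a fixed positive multiple of $r^{km(2-\alpha)}$. For $j\le k$, each cube of $E_j^m$ contains the fraction $1/N_j$ of $A_k$.

For a nonnegative sequence $(e_k)$, put

$$\omega:=\sum_ke_k|A_k|^{-1/p}\mathbf 1_{A_k}.$$

Then $\|\omega\|_p=\|(e_k)\|_{\ell_p}$. The integral in the statement equals $\sum_ke_k|A_k|^{1/p'}I_k$, where $I_k$ is the average of $\psi(M|y-y_0|^\alpha)$ over $A_k$.

Let $Q_j$ be the cube of $E_j^m$ that contains $y_0$, and put $t_j:=M(\sqrt m\,r^j)^\alpha$. On $Q_j$ we have $\psi(M|y-y_0|^\alpha)\ge\psi(t_j)$. In particular, $I_k\ge\psi(t_k)/N_k$.

Suppose first that $p>1$. Since $\alpha\theta=m\beta+m(2-\alpha)/p'$, the number $|A_k|^{1/p'}/N_k$ is a fixed multiple of $t_k^\theta$. By (2.6), the sequence $(t_k^\theta\psi(t_k))$ is not in $\ell_{p'}$. So there is a nonnegative $(e_k)\in\ell_p$ with $\sum_ke_kt_k^\theta\psi(t_k)=+\infty$, and the integral diverges for every $y_0$.

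Now suppose $p=1$. If $\beta=0$, then $I_k\ge\psi(t_k)\to+\infty$. If $\beta>0$, splitting $A_k$ among the sets $Q_j\setminus Q_{j+1}$ gives

$$I_k\ge(1-2^{-m})\sum_{j<k}\psi(t_j)/N_j .$$

This tends to $+\infty$ by (2.6), because $1/N_j$ is a fixed multiple of $t_j^\theta$. Both lower bounds are independent of $y_0$. Hence there is a summable $(e_k)$ with $\sum_ke_kI_k=+\infty$ for every $y_0$.

In either case, multiplying $\omega$ by a small positive constant makes its norm as small as we wish. □

THEOREM 4.3. *Let $1\le\alpha,p\le2$, and suppose the Growth Condition holds at $(\alpha,p)$. Then the set of $(z_0,w)$ for which $(z_0,w\,ds)$ is universal on $\mathbb T^m$ is a dense $G_\delta$ in $X_\alpha\times W_p$. If $p<2$ and $\alpha<\kappa\le2$, the same holds for $\kappa$-universal pairs.*

*Proof.* For the first assertion take $\kappa=2$. The ball $K_k:=\{f\mid\|f\|_{(\kappa)}\le k\}$ is compact in $C(S)$. Define

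$$U_k:=\{(z,w)\in C(S)\times W_1\mid J(z+f,w\,ds)>k\text{ for all }f\in K_k\}.$$

By Fatou's lemma, $(z,w)\mapsto J(z,w\,ds)$ is lower semicontinuous on $C(S)\times W_1$. Since $K_k$ is compact, $U_k$ is open in that space. The pair $(z,w\,ds)$ is $\kappa$-universal exactly when $(z,w)\in\bigcap_kU_k$. By Baire's theorem, it suffices to approximate any $(z,w)\in C^\infty\times W_p$ by points of $U_k\cap(X_\alpha\times W_p)$, in the metric of $X_\alpha\times W_p$.

Suppose first that $\alpha=2$ or $p=2$. Then $\kappa=2$, $\theta=m/2$, and $\sigma=1$. For $f\in K_k$, (2.3) gives

$$J(z+f,w\,ds)\ge\int_{|s|<1/2}\psi(C|s|^2)\,ds .$$

In polar coordinates, the Growth Condition says that this integral diverges. So $(z,w)$ itself lies in $U_k$.

Now suppose $\alpha,p<2$, and let $\varepsilon>0$. With $g$ from Lemma 4.1 and a positive integer $L$, put

$$\zeta(s):=\varepsilon L^{-\alpha}\sum_{i=1}^mg(Ls_i).$$

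Then $\|\zeta\|_{(\alpha)}\le C\varepsilon$, with $C$ independent of $L$ and $\varepsilon$. Choose $L$ so large that

$$\varepsilon^{-1}L^{\alpha-\kappa}\big(\|z\|_{(\kappa)}+k\big)\le c_0 .$$

Let $f\in K_k$, and let $s_0$ minimize $z+\zeta+f$. Restrict this function to the line through $s_0$ in the $i$th coordinate direction, multiply by $L^\alpha/\varepsilon$, and use the variable $Ls_i$. The result is $g$ plus a function satisfying the hypothesis of Lemma 4.1. This holds for each $i$, so $Ls_0\in E^m+\mathbb Z^m$.

Let $M>0$ bound $\|z+\zeta+f\|_{(\alpha)}$ for all $f\in K_k$. Take $\omega$ from Lemma 4.2 with $\|\omega\|_p\le\varepsilon$, extend it periodically, and set $\tilde w(s):=w(s)+\omega(Ls)$. Then $\|\tilde w-w\|_p\le\varepsilon$. By (2.3), for every $f\in K_k$ there is $y_0\in E^m$ such that

$$J(z+\zeta+f,\tilde w\,ds)\ge L^{-m}\int_{[0,1]^m}\psi\big(M|y-y_0|^\alpha\big)\,\omega(y)\,dy=+\infty .$$

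Hence $(z+\zeta,\tilde w)\in U_k$.

Finally, mollifications of $\zeta$ converge to it uniformly and have no larger $\operatorname{Lip}(\alpha)$ norm. Since $U_k$ is open in $C(S)\times W_1$, we may replace $\zeta$ by one of them and stay in $U_k$. This gives the required approximation. □

Theorems 3.4 and 4.3 together give the characterization.

COROLLARY 4.4. *For $1\le\alpha,p\le2$, the following are equivalent on $\mathbb T^m$.*

(i) *The Growth Condition holds at $(\alpha,p)$.*

(ii) *The universal pairs form a dense $G_\delta$ in $X_\alpha\times W_p$.*

(iii) *Some pair with $z_0\in\operatorname{Lip}(\alpha)$ and a density in $L_p$ is universal.*

(iv) *For some such pair, the problem with constraint functions $1,\cos2\pi s_i,\sin2\pi s_i$ has an optimal solution for almost every admissible $b$.*

At $\alpha=p=1$ we have $\theta=0$, so universal pairs exist in every dimension for every entropy of § 2.

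At the other extreme, suppose $z_0$ has a Lipschitz gradient or $\rho$ has a density in $L_2$. Then universality requires $\int_0^1t^{m/2-1}\psi(t)\,dt=+\infty$. When this integral diverges, the proof of Theorem 4.3 shows that $(0,ds)$ is already universal. So (1.2) can be improved only to its integral form within these classes, and larger values of $\alpha$ or $p$ give no new cases.

COROLLARY 4.5. *Let $\phi$ be the Burg entropy, $S=\mathbb T^m$, and $m\ge3$.*

(i) *For $1\le\alpha,p\le2$, there is a universal pair with $z_0\in\operatorname{Lip}(\alpha)$ and a density in $L_p$ if and only if (1.3) holds.*

(ii) *If $\rho$ has a density in $L_p$ for some $p>m/(m-1)$, then no continuous prior makes the pair universal.*

(iii) *If $z_0\in\operatorname{Lip}(\alpha)$ for some $\alpha\in(m/(m-1),2]$, then no weight makes the pair universal, even if singular measures are allowed.*

*Proof.* Since $\psi(t)=1/t$, the Growth Condition says $\theta\le1$, which is (1.3). For (ii), apply Theorem 3.4 at $(1,\min\{p,2\})$. For (iii), apply it at $(\alpha,1)$. □

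**5. Lipschitz constraints, and examples.** Theorem 4.9 of [3] concerns a Lipschitz prior and Lipschitz constraints on a compact subset of $\mathbb R^m$ satisfying an interior cone condition. It assumes $\liminf_{t\downarrow0}t^m\psi(t)>0$, which for the Burg entropy means $m=1$. Here too we can say exactly what a change of pair achieves, and the argument is simpler. For $0<\alpha<1$, let $X_\alpha$ be the closure of the Lipschitz functions in $\operatorname{Lip}(\alpha)$.

THEOREM 5.1. *Let $S\subset\mathbb R^m$ be nonempty, compact, and equal to the closure of its interior. Let $0<\alpha<1$ and $1\le p\le\infty$, and put $\Psi(s):=\psi(|s|)$ on the unit ball of $\mathbb R^m$.*

(i) *If $\Psi\notin L_{p'}$, the $1$-universal pairs form a dense $G_\delta$ in $X_\alpha\times W_p$.*

(ii) *If $\Psi\in L_{p'}$, no pair with a density in $L_p$ is $1$-universal.*

(iii) *If $\Psi\in L_1$, no pair with a Lipschitz prior is $1$-universal.*

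*Proof.* (i) Define $K_k$ and $U_k$ as in the proof of Theorem 4.3, with $\kappa=1$. Only density needs a new argument. Let $z$ be Lipschitz and $w\in W_p$, and fix $A>\|z\|_{(1)}+k$. Choose a finite set $D\subset\operatorname{int}S$ such that every point of $S$ is within distance $\ell$ of $D$, and put $\zeta:=A\operatorname{dist}(\cdot,D)$. Then $\|\zeta\|_{(\alpha)}\le A(\ell+\ell^{1-\alpha})$, which tends to zero with $\ell$.

For $f\in K_k$, passing from a point outside $D$ to a nearest point of $D$ strictly decreases $z+\zeta+f$. So every minimizer $s_0$ lies in $D$, and the function exceeds its minimum by at most $2A|s-s_0|$. By hypothesis, $\psi(2A|\cdot-s_0|)$ is not in $L_{p'}$ on any neighbourhood of $s_0$. Since $D$ is finite, the converse of Hölder's inequality provides $\omega\ge0$, arbitrarily small in $L_p$, with

$$\int_S\psi(2A|s-s_0|)\,\omega(s)\,ds=+\infty\quad\text{for all }s_0\in D .$$

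Thus $(z+\zeta,w+\omega)\in U_k$.

(ii) Let $s_0$ minimize $z_0$, and take $f(s)=|s-s_0|$. Then $J(z_0+f,\rho)\le\int_S\psi(|s-s_0|)\,d\rho$, which is finite by Hölder's inequality.

(iii) By Fubini's theorem, $\int_S\psi(|s-s_0|)\,d\rho$ is finite for Lebesgue almost every $s_0\in S$. For such a point, take $f(s)=|s-s_0|-z_0(s)$. □

We do not determine the threshold for constraints in $\operatorname{Lip}(\kappa)$ when $1<\kappa<2$ and $p\ge2$.

**Examples.** The first example is an explicit universal pair for the Burg entropy on $\mathbb T^m$, $m\ge3$. The prior is a dyadic series, in the spirit of [2]. Let $g_0$ have period one and equal $u(1-u)/2$ on $[0,1]$. Put

$$z_0(s):=1+\sum_{i=1}^m\sum_{j=0}^\infty4^{-j}g_0(2^js_i),\qquad w(s):=1+\sum_{j=0}^\infty2^{-j}\operatorname{dist}(2^js,\mathbb Z^m)^{1-m}.$$

Then $z_0$ is Lipschitz, and $w\in L_p$ for every $p<m/(m-1)$.

Given $f\in\operatorname{Lip}(2)$, choose an integer $N\ge\|f\|_{(2)}$. Fix all coordinates but $s_i$, and let $s_i$ run over a dyadic interval of length $2^{-N}$. Each term in $s_i$ with $j\le N$ has second derivative $-1$ inside the interval, so the sum of these terms and $f$ is strictly concave there. The terms with $j>N$ are nonnegative and vanish at both endpoints. Hence $z_0+f$ cannot be minimized in the interior of the interval.

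It follows that every minimizer $s_0$ lies in $2^{-N}\mathbb Z^m$. Near such a point, $w(s)\ge c|s-s_0|^{1-m}$ for some $c>0$, while $z_0+f$ exceeds its minimum by at most $C|s-s_0|$. Since $|s-s_0|^{-m}$ is not integrable, $J(z_0+f,w\,ds)=+\infty$, and the pair is universal.

So every admissible set of Fourier coefficients is matched by an optimal density of the form (1.1), with a strictly positive denominator. For $m=3$ this includes the data of example $(E4)$ in [3], for which the classical Burg estimate ceases to exist once the parameter exceeds about $0.34$. By Corollary 4.5, universality is lost if either $z_0$ or $w$ is replaced by a constant.

The second example is the family with $\psi(t)=t^{-\gamma}$. It contains $\phi(u)=1/u$ for $\gamma=1/2$, the Burg entropy for $\gamma=1$, and $\phi(u)=-2\sqrt u$ for $\gamma=2$. Condition (1.2) requires $\gamma\ge m/2$. By Corollary 4.4, a universal pair of class $(\alpha,p)$ exists exactly when

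$$\Big(\frac2\alpha-1\Big)\Big(\frac2p-1\Big)\ge1-\frac{2\gamma}m .$$

The last example shows that this symmetry between $\alpha$ and $p$ breaks at the logarithmic level. Take $m=3$ and an entropy with $\psi(t)=t^{-1}(\log(1/t))^{-c}$ for small $t$, where $c>0$. Both $(\alpha,p)=(3/2,1)$ and $(\alpha,p)=(1,3/2)$ give $\theta=1$, but they give $\sigma=1$ and $\sigma=3$, respectively. So a universal pair with a prior in $\operatorname{Lip}(3/2)$ exists exactly when $c\le1$, while one with a density in $L_{3/2}$ exists exactly when $c\le1/3$.
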